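# Failure of Balanced Truncation Error Bounds for Nonlinear Systems with State-Dependent Differential Gramians

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonlinear systems with odd drift and constant generalized differential (GD) Gramians, balanced truncation obeys the twice-the-tail error bound of the linear theory. In this paper, we show that this bound fails for state-dependent Gramians, whichever reduction method is used. For each $n\ge13$, we construct an odd, smooth, incrementally exponentially stable system of order $n$ whose global Lipschitz and stability constants are polynomial in $n$. All but eleven of its singular value functions are at most $2^{12-n}$ on the whole state space. Nevertheless, every continuous state-space model of order $n-12$ has an $L_2$-gain error of at least $n^{-O(1)}$. The construction also excludes bounds by any fixed power of the neglected singular values, even with a constant depending arbitrarily on the dimension and the contraction rate. The failure extends to the right coprime representations of GD LQG balancing. Finally, we show that for globally Lipschitz contracting systems, the worst-case order needed for inverse-polynomial accuracy is polynomial in the system constants, whether or not the trailing singular value functions are exponentially small.

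## I. Introduction

The accuracy of linear balanced truncation is known in advance: the error is at most twice the sum of the neglected Hankel singular values [2], [3]. Nonlinear balancing replaces these numbers by singular value functions [4], [5], and it can now be carried out numerically [6]. A priori error bounds, however, are available only in special settings; see the discussion in [7]. Incremental balancing [8] obtains one from energy functions of pairs of trajectories. The computable bounds in [1], [7], [8] use constant Gramians and an odd vector field.

Kawano [1] bases controller reduction on such a bound for generalized differential (GD) balancing [9], and proposes as future work to let the Gramians depend on the state. This is a natural step. Contraction metrics [12] are state-dependent in general, and the quantities used in differential balancing [10], [11] vary with the trajectory. A pair of state-dependent Gramians defines coordinate-free singular value functions, which dominate the Hankel singular values of the linearization along every trajectory. The basic question is whether a system must have an accurate low-order model when all but a few of these functions are uniformly small.

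The main objective of this paper is to show that they give no guarantee of the linear type. We construct systems in the class of [1] whose singular value functions are exponentially small from the twelfth on, while the best model of any prescribed order has an error that is only polynomially small. The Gramians satisfy their inequalities on all of $\mathbb R^n$. The lower bound holds for every continuous state-space model, including time-varying models and models with nonlinear outputs. Thus, the failure cannot be repaired by better coordinates, another projection, or a fixed number of additional states.

The second objective is to determine how much information the singular value functions carry in the worst case. We prove a dimension-free error bound for globally Lipschitz contracting systems that uses no Gramians. It matches the lower bound up to the values of the exponents.

Maps whose derivatives have low rank are known to behave unexpectedly [13]–[15]. The difficulty here is dynamical, since two metrics must contract at every state under every input. The curves used below resemble the analog codes of Chen and Wornell [16], and the underlying geometry is the exponential isoperimetry of the Baumslag–Solitar group [17]. The use of the Borsuk–Ulam theorem follows [18]. The upper bound is a quantitative $L_2$ version of fading-memory approximation [19], [20], realized with the filter chain of [21].

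Section II states the main result and its consequences. Section III describes the construction, Section IV gives the upper bound, and Section V concludes. Proofs are collected in the appendices.

*Notation:* The Euclidean norm and the induced matrix norm are written $|\cdot|$, the maximum norm $|\cdot|_\infty$, and the norm of $L_2[0,\infty)$ is $\|\cdot\|$. The Jacobian of $f$ is $\partial f$, and $\partial_fX:=\sum_if_i\,\partial X/\partial x_i$. We identify $\mathbb C^2$ with $\mathbb R^4$, and $\mathrm d$ is the exterior derivative. Inputs are continuous.

## II. GD Balancing with State-Dependent Gramians

### A. Gramians and Singular Value Functions

Consider the system

$$\dot x=f(x)+Bu,\qquad y=Cx,\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, $f$ is of class $C^1$, and $f(0)=0$. Its variational system is

$$\dot{\delta x}=\partial f(x)\delta x+B\delta u,\qquad \delta y=C\delta x.\tag{2}$$

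The transition matrix of (2) along a trajectory is denoted by $\Phi(t,t')$.

**Definition II.1.** Given $\varepsilon>0$, *state-dependent GD Gramians* are $C^1$ positive definite matrix functions $X$ and $Y$ that are constant along the columns of $B$ and satisfy

$$-\partial_fX+\partial f\,X+X\,\partial^\top\! f+BB^\top+\varepsilon X\preceq0,\tag{3}$$

$$\partial_fY+Y\,\partial f+\partial^\top\! f\,Y+C^\top C+\varepsilon Y\preceq0\tag{4}$$

on $\mathbb R^n$. The *singular value functions* $\sigma_1(x)\ge\dots\ge\sigma_n(x)$ are the square roots of the eigenvalues of $X(x)Y(x)$. ◁

For constant matrices, this is the definition in [1]. Put $U:=\delta x^\top X^{-1}\delta x$ and $V:=\delta x^\top Y\delta x$. By completing the square, (3) and (4) are equivalent to

$$\dot U\le-\varepsilon U+|\delta u|^2,\qquad \dot V\big|_{\delta u=0}\le-\varepsilon V-|\delta y|^2\tag{5}$$

along all solutions of (1) and (2). Integrating (5) shows that $X(x(t))$ and $Y(x(t))$ dominate the reachability and observability Gramians of the time-varying system (2) at time $t$. Hence $\sigma_i(x(t))$ dominates its $i$-th Hankel singular value, for every initial state and input.

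### B. Model Reduction Error

A *model of order $N$* is a system

$$\dot x_r=f_r(t,x_r,u),\qquad y_r=h_r(t,x_r,u),\qquad x_r\in\mathbb R^N,$$

with a fixed initial state. We require only that $f_r$ and $h_r$ are continuous, that $f_r$ is locally Lipschitz in $x_r$, and that solutions exist for all $t\ge0$. With $x(0)=0$ in (1), the best achievable error is

$$E_N:=\inf_{\text{models of order }N}\ \sup_{0<\|u\|<\infty}\frac{\|y-y_r\|}{\|u\|}.$$

If the Gramians are constant, $f$ is odd, and $\sigma_r>\sigma_{r+1}$, then [1, Section II-D] gives

$$E_r\le2\sum_{i>r}\sigma_i.\tag{6}$$

An extension of (6) might involve constants of the system. We collect them in one number.

**Definition II.2.** For $L\ge2$, the class $\mathcal S(L)$ consists of the systems (1), of any order, such that $m$, $|B|$, $|C|$ and $\sup_x|\partial f(x)|$ are at most $L$, and

$$|\Phi(t,t')|\le Le^{-(t-t')/L},\qquad t\ge t',$$

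for every initial state and input. ◁

These systems are incrementally exponentially stable, as is seen by integrating $\Phi$ along a segment of initial states.

### C. Main Result

**Theorem II.3.** There is an absolute constant $c\ge1$ with the following property. Let $N,k\ge1$ be integers, let $0<\lambda\le1$, and put

$$\varepsilon:=\lambda^2/8,\qquad M:=(2Nk/\lambda)\,e^{\lambda Nk}.$$

Then there is a system (1) with $n=N+12$, $m=4$, $p=1$, $|B|,|C|\le1$, and an odd $C^\infty$ vector field $f$, such that

1) the system belongs to $\mathcal S(M^c)$, and the derivatives of $f$ of order $j\ge1$ are bounded by $M^{c(j)}$, where $c(j)$ depends only on $j$;
2) on a convex neighborhood $D$ of the origin that is forward invariant for every input, $|\partial f|\le c$ and $\partial f+\partial^\top\! f\preceq-\varepsilon I$;
3) it has state-dependent GD Gramians for $\varepsilon$ with
$$4^{-k}M^{-c}I\preceq X(x),Y(x)\preceq I,\qquad \sigma_{12}(x)\le2^{-k},\qquad\forall x\in\mathbb R^n;$$
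4) $E_N\ge M^{-c}$. ◁

The rate $\lambda$ can be chosen so that $M$ grows much more slowly than $2^k$. Two such choices give the following statements.

**Corollary II.4.**

1) For every $n\ge13$, there is a system of order $n$ as in Theorem II.3 that belongs to $\mathcal S(n^{5c})$ and satisfies
$$\sup_x\sigma_1(x)\le1,\qquad\sup_x\sigma_{12}(x)\le2^{12-n},\qquad E_{n-12}\ge n^{-5c}.$$
2) Fix $N\ge r\ge11$, $\alpha>0$ and $\alpha'\ge0$. There is a sequence of systems as in Theorem II.3, all with the same $n$ and $\varepsilon$, the $k$-th belonging to a class $\mathcal S(L_k)$, along which
$$\frac{E_N}{L_k^{\alpha'}\big(\sum_{i>r}\sup_x\sigma_i(x)\big)^{\alpha}}\to\infty.$$ ◁

By item 2), the bound (6) remains false after all of the following relaxations are made together. The order $r$ is replaced by any larger $N$. The tail is replaced by any fixed power of it. The factor $2$ is replaced by an arbitrary function of $n$ and $\varepsilon$, multiplied by a fixed power of $L$. By Section II-A, the same holds for bounds in terms of the Hankel singular values of the linearizations along all trajectories.

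On an invariant set, it is enough for one Gramian to depend on the state.

**Proposition II.5.** The system in Theorem II.3 can be chosen with the following additional property. After a smooth odd change of coordinates that leaves $B$ and $C$ unchanged, (4) has a constant solution $Y\succ0$ on the image of $D$. With this $Y$ and the transformed $X$, we still have $\sigma_{12}\le2^{-k}$ there. ◁

### D. Right Coprime Representations

Controller reduction in [1] rests on an error bound for a right coprime representation (RCR). The state-dependent versions of the Riccati inequalities for GD LQG balancing are

$$\begin{aligned}
\partial_fP+P\,\partial f+\partial^\top\! f\,P-PBB^\top P+C^\top C+\varepsilon P&\preceq0,\\
-\partial_fQ+\partial f\,Q+Q\,\partial^\top\! f-QC^\top CQ+BB^\top+\varepsilon Q&\preceq0.
\end{aligned}\tag{7}$$

When $K:=B^\top P(x)$ is constant, the GD RCR with input $\bar u$ is defined as in [1]:

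$$\dot x=f(x)-BKx+B\bar u,\qquad (y,u)=(Cx,\ \bar u-Kx).\tag{8}$$

**Corollary II.6.** For the system in Theorem II.3, $P=Y$ and $Q=X$ solve (7), and $B^\top P$ is constant. All but eleven eigenvalues of $P(x)Q(x)$ are at most $4^{-k}$ for every $x$. Yet every model of order $N$ approximates (8) with an $L_2$-gain error of at least $M^{-c}/2$. ◁

This concerns the approximation step of controller reduction. It does not exclude low-order stabilizing controllers, since the plant is stable.

## III. Construction of the System

The system stores $N+1$ real numbers and later sends them to the output. Each number is entered by an input pattern whose small perturbations have almost no effect on the stored value. Larger perturbations trigger an alarm, which silences the output until their effect has decayed. Thus, no linearization sees more than eleven significant states, whereas an accurate model must remember all $N+1$ numbers.

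We call a quantity *moderate* if its magnitude is at most $M^{c'}$ for an absolute constant $c'$. For derivatives, $c'$ may depend on their order. Since $M\ge2$, absolute constants are moderate.

### A. An Almost Closed Differential Form

Fix a smooth nondecreasing function $H$ with $H=0$ on $(-\infty,0.4]$ and $H=1$ on $[0.6,\infty)$, and let $H_j(\tau):=H(\tau-j)$. Fix a smooth $\beta:\mathbb R\to[0,1]$ that is supported in $[0.2,1.8]$ and equals $1$ on $[0.3,1.7]$. For $\theta\in[-1,1]$, define a curve in $\mathbb C^2$ by

$$\Xi_\theta(\tau):=\Big(\sum_{j\text{ even}}\beta(\tau-j)e^{\mathrm i2^j\theta},\ \sum_{j\text{ odd}}\beta(\tau-j)e^{\mathrm i2^j\theta}\Big),$$

where $0\le j\le k$. It vanishes outside $[0.2,k+1.8]$, and $|\Xi_\theta|\le\sqrt2$.

For $\xi\in\mathbb C^2$ and $j\ge0$, let $\xi^{[j]}$ be $\xi_1$ if $j$ is even and $\xi_2$ if $j$ is odd. Put $\xi^{[-1]}:=1$, $\alpha_j:=\mathrm d\arg\xi^{[j]}$, and $\Delta_j:=\operatorname{Arg}\big(\xi^{[j]}/(\xi^{[j-1]})^2\big)$, with the principal argument. In the variables $(\tau,\xi)$, define the 1-form

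$$\omega:=\sum_{j=0}^k2^{-j}\big\{(H_j-H_{j+1})\,\alpha_j+\Delta_j\,\mathrm dH_j\big\}.\tag{9}$$

A product is understood to be zero where its $\tau$-dependent factor is zero. In particular, $\omega=0$ for $\tau\notin[0.4,k+1.6]$.

**Lemma III.1.** Within distance $1/10$ of the graph of any $\Xi_\theta$, the following hold.

1) The form $\omega$ is smooth. Its coefficients, their derivatives, and the $\tau$-derivatives of $\Xi_\theta$ have bounds that depend only on the order of differentiation.
2) Along the graph, $\omega(1,\Xi_\theta'(\tau))=\theta H'(\tau)$.
3) $\mathrm d\omega=-2^{-k}\,\mathrm dH_{k+1}\wedge\alpha_k$. ◁

The integral of $\omega$ along the graph therefore equals $\theta$, although $\omega$ is closed up to $O(2^{-k})$.

### B. State Equations

Fix a smooth even $\chi:\mathbb R\to[0,1]$, nonincreasing on $[0,\infty)$, with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-2,2)$, and $|\chi'|\le2$. With an absolute constant $c_2\ge1$ specified below, put

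$$R:=\frac{16c_2}{\lambda},\qquad \ell_0:=\frac{e^{-24\lambda k}}2,\qquad T:=\frac{\log(R/\ell_0)}{\lambda^2},\qquad S:=(N+1)(k+2).$$

For $\vartheta=(\vartheta_0,\dots,\vartheta_N)\in[-1,1]^{N+1}$, let

$$\Xi_\vartheta(\tau):=\sum_{i=0}^N\Xi_{\vartheta_i}\big(\tau-i(k+2)\big).$$

Let $\Gamma\subset\mathbb R\times\mathbb C^2$ be the union of the graphs of these curves over $[-T,S+N+1]$. Let $\omega_i$ be the translate of $\omega$ by $i(k+2)$ in $\tau$. It is smooth within distance $1/10$ of $\Gamma$.

For $j=1,2,3$, choose a smooth $\kappa_j:\mathbb R\times\mathbb C^2\to[0,1]$ that equals $1$ at distance at most $(j-1)/40$ from $\Gamma$ and vanishes at distance at least $j/40$. We obtain it by convolving an indicator function with a fixed mollifier, so its derivative bounds do not depend on $\Gamma$.

The state is

$$x=(v,\xi,a,\ell,w,z)\in\mathbb C^2\times\mathbb C^2\times\mathbb R\times\mathbb R\times\mathbb R^{N+1}\times\mathbb R.$$

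For $a\ne0$, define

$$s:=\operatorname{sgn}a,\qquad\tau:=-T-\lambda^{-2}\log|a|,\qquad\zeta:=(\tau,s\xi).$$

The functions $\kappa_j$ and forms $\omega_i$ are evaluated at $\zeta$. Terms with a factor $\kappa_j$ vanish near $a=0$ and are extended by zero. Finally, put

$$\varphi:=(\ell/2,\ w/R)\in\mathbb R^{N+2},\qquad G_j:=\prod_i\chi(2^{-j}\varphi_i),\qquad b_i:=e^{-\lambda\tau}\chi(2e^{\lambda\tau}w_i/R).$$

Thus $G_j=1$ if $|\varphi|_\infty\le2^j$, and $G_j=0$ if $|\varphi|_\infty\ge2^{j+1}$. The state equations are

$$\begin{aligned}
\dot v&=-v+u,\\
\dot\xi&=F:=-\xi+G_1\,\chi(|v|/c_1)\,v,\\
\dot a&=-\lambda^2a+\big(1-\chi(|\xi|/2)\big)\operatorname{Re}\xi_1,\\
\dot\ell&=-\lambda^2\ell+33c_2\big\{\chi(\ell)\,s\,(\kappa_3-\kappa_1)-(1-\chi(\ell))\operatorname{sgn}\ell\big\},\\
\dot w_i&=-\lambda w_i+s\,\kappa_3\,b_i\,\omega_i(1,sF),\qquad i=0,\dots,N,\\
\dot z&=-z+\kappa_1\,\chi(\ell/\ell_0)\sum_{i=0}^NH'(\tau-S-i)\tanh w_i.
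\end{aligned}\tag{10}$$

To specify the constants, fix a smooth pulse $\pi:\mathbb R\to[0,6]$ that is supported in $(0,3)$ and equals $6$ on $[1,2]$. Let $c_1$ be an absolute bound for $|\pi'+\pi|$ and $|\Xi_\theta'+\Xi_\theta|$. On the support of $\kappa_3$, we have $|\xi|<2$, and hence

$$\dot\zeta=(1,sF),\qquad|F|\le2+2c_1.\tag{11}$$

Let $c_2\ge1$ be an absolute bound for $|\mathrm d\kappa_2(1,sF)|$ and $|\kappa_3\omega_i(1,sF)|$. These bounds do not depend on $R$ or $T$, so the definitions are not circular.

In (10), the input steers $\xi$, the state $a$ is a clock showing the time $\tau$, and $\ell$ is the alarm. The registers $w_i$ are written for $0<\tau<S$ and read afterwards. The factor $G_1$ disconnects the input far from the reachable set, which is needed for the estimates to hold on all of $\mathbb R^n$.

### C. Gramians

Define the smooth step $\psi$ by $\psi(t):=\chi\big((\log t)/(12\lambda k)\big)$ for $0<t\le1$, by $\psi:=0$ for $t\le0$, and by $\psi:=1$ for $t\ge1$. It vanishes for $t\le2\ell_0$, and $0\le t\psi'(t)\le1/(6\lambda k)$. Put

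$$\tilde\ell:=s\ell+33(1-\kappa_2),\qquad\nu:=G_3\,\psi(\tilde\ell),\qquad\mu:=4^{k(1-\nu)},\qquad\gamma:=4^{k(1-G_2)},$$

with $\nu:=G_3$ at $a=0$.

**Lemma III.2.** For the system (10), the following hold.

1) The drift is smooth and odd, and its derivatives of positive order are moderate.
2) Where $|\varphi_i|\ge1$, the velocity $\dot\varphi_i$ depends only on $\varphi_i$, and $|\varphi_i|$ decreases. Consequently, $\dot G_j\ge0$, and $D:=\{|\varphi|_\infty\le1\}$ is forward invariant.
3) The weight $\mu$ is smooth, $1\le\mu\le4^k$, and $\dot\mu\le\lambda\mu/4$.
4) If $|\varphi|_\infty\le8$ and $\kappa_2=0$, then $\mu=1$. If $\kappa_1\chi(\ell/\ell_0)\ne0$, then $\mu=4^k$. ◁

With $\delta\tau=-\delta a/(\lambda^2a)$ and $\delta\zeta=(\delta\tau,s\,\delta\xi)$, define corrected variations of the registers by

$$e_i:=\delta w_i+G_3\kappa_3\big\{\lambda w_i\,\delta\tau-s\,b_i\,\omega_i(\delta\zeta)\big\}.\tag{12}$$

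Consider the seven quadratic forms in $\delta x$ given by

$$q_0:=\sum_i\big(1-\chi(\varphi_i)\big)\,\delta\varphi_i^2,\qquad(q_1,\dots,q_6):=\big(|\delta v|^2,\ |\delta\xi|^2,\ \delta a^2,\ \delta\ell^2,\ |e|^2,\ \delta z^2\big).$$

For $\eta>0$, combine them into

$$\begin{aligned}
W&:=q_0+\eta q_1+\eta^2q_2+\eta^3q_3+\eta^4q_4+\eta^5q_5+\eta^6q_6,\\
U&:=4^kq_0+\eta q_1+\eta^2\gamma q_2+\eta^3\gamma q_3+\eta^4q_4+\eta^5\mu q_5+\eta^6q_6,\\
V&:=q_0+\eta q_1+\eta^2q_2+\eta^3q_3+\eta^4q_4+\eta^54^{-k}\mu q_5+\eta^6q_6.
\end{aligned}\tag{13}$$

**Lemma III.3.** There is $\eta\in(0,1)$, with $1/\eta$ moderate, such that each $Z\in\{W,U,V\}$ satisfies

$$\dot Z\le-2\varepsilon Z+|\delta u|^2$$

for all $x$, $\delta x$, $u$ and $\delta u$. ◁

The forms $U$ and $V$ will define the Gramians. The last lemma shows that the stored numbers do affect the output.

**Lemma III.4.** There are a time $t_1$ and inputs $u_\vartheta$, $\vartheta\in[-1,1]^{N+1}$, smooth in $(\vartheta,t)$ and with moderate $L_2$-norms, such that the solutions of (10) from the origin satisfy the following.

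1) $u_\vartheta(t)=v(t)=0$ for $t\ge t_1$.
2) If $|\vartheta|=1$, then $\int_{t_1}^\infty|z_\vartheta-z_{-\vartheta}|^2dt\ge M^{-c'}$ for an absolute constant $c'$. ◁

## IV. Worst-Case Order of Reduced Models

The lower bound in Theorem II.3 is an inverse power of $M$. This is the correct scale, because stability alone gives a polynomial rate of approximation.

**Theorem IV.1.** Every system in $\mathcal S(L)$, whatever its order, satisfies

$$E_{mJ}\le3L^6J^{-1/4}$$

for all integers $J\ge1$. The model can be chosen time-invariant, with stable linear dynamics and a Lipschitz output function. ◁

Let $N_{\rm all}(L)$ be the least $N$ such that $E_N\le1/L$ for every system in $\mathcal S(L)$. With $\theta_0:=1/(5c)$, define $N_{\rm small}(L)$ in the same way for the subclass having state-dependent GD Gramians with

$$\varepsilon\ge1/L,\qquad\sup_x\sigma_1(x)\le1,\qquad\sup_x\sigma_{12}(x)\le2^{-L^{\theta_0}}.$$

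**Corollary IV.2.** For all sufficiently large $L$,

$$L^{\theta_0}\le N_{\rm small}(L)\le N_{\rm all}(L)\le82L^{29}.$$ ◁

Thus, knowing that all but eleven singular value functions are this small can change the worst-case order only from one power of $L$ to another.

## V. Conclusion

We have shown that the error bound of GD balancing does not extend to state-dependent Gramians, even for odd, smooth, globally Lipschitz and incrementally exponentially stable systems. No fixed power of the neglected singular value functions controls the best achievable error, and the failure carries over to the right coprime representations of GD LQG balancing.

The number eleven and the exponents have not been optimized. Our results leave open logarithmic bounds, exponents that deteriorate with the contraction rate, and bounds for analytic vector fields. They do not concern the non-differential energy functions of [4], [5], [8]. Since the weight $\mu$ varies by a factor $4^k$ over the state space, conditions that compare the Gramians at different states are a natural direction for positive results.

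## Appendix A: Proofs for the Construction

### A. Proof of Lemma III.1

The factor $H_j-H_{j+1}$ is supported in $[j+0.4,j+1.6]$, and $\mathrm dH_j$ is supported in $[j+0.4,j+0.6]$. On $[j+0.3,j+1.7]$, the curve has $\xi^{[j]}=e^{\mathrm i2^j\theta}$. Hence, within distance $1/10$ of the graph, each coordinate $\xi^{[j]}$, $j\ge0$, occurring in a nonzero term of (9) is within $1/10$ of $e^{\mathrm i2^j\theta}$. It therefore stays away from zero, and $|\Delta_j|<2$ on the support of $\mathrm dH_j$. At most two indices contribute at each $\tau$. This proves item 1).

Along the graph, $\xi^{[j]}$ is constant on the support of $H_j-H_{j+1}$. On the support of $\mathrm dH_j$, we have $\Delta_0=\theta$ and $\Delta_j=0$ for $j\ge1$. This proves item 2).

Since $\mathrm d\alpha_j=0$ and $\mathrm d\Delta_j=\alpha_j-2\alpha_{j-1}$, the exterior derivative of the $j$-th term of (9) is

$$2^{-(j-1)}\,\mathrm dH_j\wedge\alpha_{j-1}-2^{-j}\,\mathrm dH_{j+1}\wedge\alpha_j.$$

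The sum telescopes, and $\alpha_{-1}=0$. This proves item 3). ∎

### B. Proof of Lemma III.2

*Item 1).* Under $x\mapsto-x$, the quantities $\zeta$, $G_j$, $b_i$ and $sF$ are unchanged, while $s$ changes sign. Thus the drift is odd.

On the support of $\kappa_3$, we have $-T-1\le\tau\le S+N+2\le9Nk$. Since $e^{\lambda^2T}=R/\ell_0$ is moderate, so are $a$, $1/a$, and the derivatives of $\tau$ there. The function $b_i$ occurs only together with $\omega_i$, which vanishes unless $0<\tau<S$. In that range, $e^{\pm\lambda\tau}$ is moderate. Smoothness and the derivative bounds now follow from Lemma III.1, (11) and the chain rule.

*Item 2).* If $|\ell|\ge2$, then $\dot\ell=-\lambda^2\ell-33c_2\operatorname{sgn}\ell$. If $|w_i|\ge R$, then $b_i=0$ for $\tau\ge0$, and so $\dot w_i=-\lambda w_i$. The remaining assertions follow from the monotonicity of $\chi$.

*Item 3).* If $G_3\ne0$, then $|\ell|<32$. If also $\kappa_2=0$, then $\tilde\ell>1$. Hence

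$$\nu=G_3\quad\text{wherever }\kappa_2=0.\tag{14}$$

This includes a neighborhood of $\{a=0\}$, so $\nu$ is smooth.

Consider a point with $a\ne0$ and $\psi'(\tilde\ell)\ne0$. Then $s\ell\le\tilde\ell<1$. Either $|\ell|\le1$ and $\chi(\ell)=1$, or $s\operatorname{sgn}\ell=-1$. Since $0\le\kappa_3-\kappa_1\le1$, both cases give

$$s\dot\ell\ge-\lambda^2s\ell+33c_2(\kappa_3-\kappa_1).$$

Wherever $\mathrm d\kappa_2\ne0$, we have $\kappa_3-\kappa_1=1$ and $|\dot\kappa_2|\le c_2$. Therefore

$$\dot{\tilde\ell}\ge-\lambda^2s\ell\ge-\lambda^2\tilde\ell.$$

Together with $\dot G_3\ge0$ and the bound on $t\psi'(t)$, this gives $\dot\nu\ge-\lambda/(6k)$ everywhere. Hence $\dot\mu/\mu\le(\lambda\log4)/6\le\lambda/4$.

*Item 4).* The first assertion follows from (14). If $\kappa_1\chi(\ell/\ell_0)\ne0$, then $\kappa_2=1$ and $\tilde\ell<2\ell_0$, so $\nu=0$. ∎

### C. Proof of Lemma III.3

Throughout, $A\ge1$ denotes a moderate constant, enlarged when necessary.

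*Step 1: the register variations at an arbitrary state.* The derivative $\partial G_1/\partial\varphi_i$ vanishes unless $|\varphi_i|>2$, where $1-\chi(\varphi_i)=1$. Thus $|\delta G_1|^2\le Aq_0$, and

$$|\delta F+\delta\xi|^2\le A(q_0+G_1q_1).\tag{15}$$

Define

$$\Lambda_i:=-\lambda+s\kappa_3\frac{\partial b_i}{\partial w_i}\,\omega_i(1,sF).$$

Since $|\partial b_i/\partial w_i|\le4/R$, we have $|\Lambda_i+\lambda|\le\lambda/4$. By (10), $\dot{\delta w}_i-\Lambda_i\delta w_i$ is a linear combination of $\delta\xi$, $\delta a$ and $\delta F$ with moderate coefficients.

By (12), $e_i-\delta w_i$ is a linear combination of $\delta\xi$ and $\delta a$. Its coefficients depend only on $(\xi,a,\ell,w)$, and they and their derivatives are moderate. On their support, the velocities of these four variables are moderate as well. Using (15), we obtain on all of $\mathbb R^n$

$$\sum_i|\dot e_i-\Lambda_ie_i|^2\le A(q_0+G_1q_1+q_2+q_3).\tag{16}$$

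*Step 2: the register variations near $\Gamma$.* Consider the open set

$$\Omega:=\{|\varphi|_\infty<8,\ a\ne0,\ \operatorname{dist}(\zeta,\Gamma)<1/20\}.$$

There $G_3\kappa_3=1$, and (11) holds. Put $\hat w:=se^{\lambda\tau}w_i$ and $g(\hat w):=\chi(2\hat w/R)$. Then

$$\dot{\hat w}=g(\hat w)\,\omega_i(\dot\zeta),\qquad \hat e:=se^{\lambda\tau}e_i=\delta\hat w-g(\hat w)\,\omega_i(\delta\zeta).$$

Every 1-form satisfies

$$\delta\big(\omega_i(\dot\zeta)\big)-\frac{d}{dt}\omega_i(\delta\zeta)=\mathrm d\omega_i(\delta\zeta,\dot\zeta).$$

Differentiating $\hat e$ therefore gives

$$\dot{\hat e}=g'(\hat w)\,\omega_i(\dot\zeta)\,\hat e+g(\hat w)\,\mathrm d\omega_i(\delta\zeta,\dot\zeta),$$

that is,

$$\dot e_i=\Lambda_ie_i+s\,b_i\,\mathrm d\omega_i(\delta\zeta,\dot\zeta).$$

By item 3) of Lemma III.1, the left-hand side of (16) is at most $A4^{-k}(q_2+q_3)$ on $\Omega$.

*Step 3: a triangular system of inequalities.* Let $\iota:=4^{-k}$ on $\Omega$ and $\iota:=1$ elsewhere. We claim that

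$$\begin{aligned}
\dot q_0&\le-\lambda^2q_0,\\
\dot q_1&\le-q_1+|\delta u|^2,\\
\dot q_2&\le-q_2+A(q_0+G_1q_1),\\
\dot q_3&\le-\lambda^2q_3+Aq_2,\\
\dot q_4&\le-\lambda^2q_4+A(q_2+q_3),\\
\dot q_5&\le-\lambda q_5+A\iota\,(q_0+G_1q_1+q_2+q_3),\\
\dot q_6&\le-q_6+A(q_2+q_3+q_4+4^{-k}\mu q_5).
\end{aligned}\tag{17}$$

For $q_0$, each weight $1-\chi(\varphi_i)$ is nonincreasing. Where it is positive, $\delta\varphi_i$ decays at rate $\lambda^2$ or $\lambda$, by the proof of item 2) of Lemma III.2.

The inequalities for $q_1$, $q_2$ and $q_3$ follow from (10), (15) and Young's inequality. For $q_4$, we also use

$$\frac{\partial\dot\ell}{\partial\ell}=-\lambda^2+33c_2\,\chi'(\ell)\big\{s(\kappa_3-\kappa_1)+\operatorname{sgn}\ell\big\}\le-\lambda^2.$$

The inequality for $q_5$ follows from Steps 1 and 2, since $\Lambda_i\le-3\lambda/4$. For $q_6$, express $\delta w$ through (12). The coefficient of $\delta w$ in $\dot{\delta z}$ vanishes unless $\mu=4^k$, by item 4) of Lemma III.2. This proves (17).

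*Step 4: the weights.* We have

$$1\le\gamma\le4^k,\qquad\dot\gamma\le0,\qquad\gamma G_1\le1,\qquad\mu\iota\le\gamma.\tag{18}$$

The third inequality holds because $G_1\ne0$ implies $G_2=1$. For the fourth, there are three cases. On $\Omega$, we have $\mu\iota\le1$. If $|\varphi|_\infty\ge8$, then $\gamma=4^k$. At all remaining points, $\kappa_2=0$ and $|\varphi|_\infty<8$, so $\mu=1$.

Write any of the forms in (13) as $Z=\sum_{j=0}^6\eta^jZ_j$. Then (17), (18) and $\dot\mu\le\lambda\mu/4$ give

$$\dot Z_j\le-\frac{\lambda^2}2Z_j+A\sum_{i<j}Z_i,\tag{19}$$

with the additional term $|\delta u|^2$ for $j=1$. Choose $\eta:=\lambda^2/(8A)$. Since $\sum_{j>i}\eta^j\le2\eta^{i+1}$,

$$\dot Z\le\Big(-\frac{\lambda^2}2+2A\eta\Big)Z+|\delta u|^2=-2\varepsilon Z+|\delta u|^2.\qquad∎$$

### D. Proof of Lemma III.4

A solution from the origin stays in $D$, where $G_1=1$. Hence any smooth curve $\xi(t)$ that vanishes near $t=0$ and satisfies $|\dot\xi+\xi|\le c_1$ is followed exactly under

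$$v=\dot\xi+\xi,\qquad u=\dot v+v.$$

First, take $\xi=(\pi,0)$ on $[0,3]$. Then $a(3)\ge6(e^{-1}-e^{-2})>1$. Afterwards we keep $|\xi|\le\sqrt2$, so $a$ decays freely and reaches $1$ at a time $t_0>3$. Thus $\tau=t-t_0-T$ for $t\ge3$. On this interval, take $\xi(t)=\Xi_\vartheta(\tau)$.

The resulting input $u_\vartheta$ is bounded by an absolute constant and is supported on a set of measure at most $S+3$. Its norm is therefore moderate. Item 1) holds with $t_1:=t_0+T+S$.

For $-T\le\tau\le S+N+1$, we have $\zeta\in\Gamma$ and $\kappa_1=\kappa_3=1$. On this interval, $|\ell|$ decays at least at rate $\lambda^2$. The registers decay at rate $\lambda$ while $\tau\le0$. Since $x(t_0)\in D$, the choice of $T$ gives

$$|\ell|\le\ell_0\quad(0\le\tau\le S+N+1),\qquad |w_i^0|\le1,$$

where $w^0$ is the value of $w$ at $\tau=0$. This value does not depend on $\vartheta$.

Since $R\ge4$, we have $\chi(2\hat w/R)=1$ for $|\hat w|\le2$. Item 2) of Lemma III.1 now yields

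$$w_i=e^{-\lambda\tau}\big\{w_i^0+\vartheta_iH\big(\tau-i(k+2)\big)\big\},\qquad0\le\tau\le S+N+1.$$

Let $|\vartheta|=1$, and choose $i$ with $|\vartheta_i|\ge(N+1)^{-1/2}$. Put $\bar z:=z_\vartheta-z_{-\vartheta}$ and $\rho(t):=H'(\tau-S-i)$. For $S+i\le\tau\le S+i+1$,

$$\dot{\bar z}+\bar z=\rho\,\Theta,\qquad\Theta:=\tanh\big(e^{-\lambda\tau}(w_i^0+\vartheta_i)\big)-\tanh\big(e^{-\lambda\tau}(w_i^0-\vartheta_i)\big).$$

Both arguments lie in $[-2,2]$, where $\tanh'\ge1/15$. So $\Theta$ has constant sign, and

$$|\Theta|\ge\tfrac{2}{15}\,e^{-9\lambda Nk}(N+1)^{-1/2}.$$

Multiplying the equation by $\rho$ and integrating by parts gives

$$\int\bar z\,(\rho-\dot\rho)\,dt=\int\rho^2\,\Theta\,dt.$$

The function $\rho$ is a translate of a fixed nonzero function and is supported after $t_1$. Item 2) follows from the Cauchy–Schwarz inequality. ∎

## Appendix B: Proofs for Section II

### A. Proof of Theorem II.3

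Take the system (10) with output $y:=(\varepsilon\eta^6)^{1/2}z$. We first prove the estimates without normalization and then rescale.

*Stability.* By (12), the map $\delta x\mapsto(\delta v,\delta\xi,\delta a,\delta\ell,e,\delta z)$ and its inverse have moderate norms. Hence $W$ and $|\delta x|^2$ are comparable within moderate factors. Lemma III.3 shows that $|\Phi(t,t')|$ is at most a moderate multiple of $e^{-\varepsilon(t-t')}$. With Lemma III.2, this gives item 1).

*Gramians.* Define $X$ and $Y$ by $U=\delta x^\top X^{-1}\delta x$ and $V=\delta x^\top Y\delta x$. They are smooth and do not depend on $v$, so they are constant along the columns of $B$. Since $|\delta y|^2\le\varepsilon V$, Lemma III.3 gives (5). Moreover,

$$4^{-k}W\le V\le W\le U\le4^kW.$$

On the subspace

$$\mathcal V:=\{\delta v=0,\ \delta\xi=0,\ \delta a=\delta\ell=\delta z=0\},$$

only $q_0$ and $q_5$ can be nonzero. Hence $V=4^{-k}U$ on $\mathcal V$, at every $x$. This subspace has codimension $11$, and the $\sigma_i^2$ are the eigenvalues of $V$ relative to $U$. The Courant–Fischer theorem gives $\sigma_{12}(x)\le2^{-k}$.

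*Lower bound.* Consider any model of order $N$, with error gain $E$. Its state at time $t_1$ under the input $u_\vartheta$ depends continuously on $\vartheta$. The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^{N+1}$ to $\mathbb R^N$ takes the same value at some pair of antipodal points. For such a pair $\pm\vartheta$, the model has the same state at $t_1$ and the same input afterwards. Its two outputs therefore agree after $t_1$, and

$$\Big(\int_{t_1}^\infty|y_\vartheta-y_{-\vartheta}|^2dt\Big)^{1/2}\le E\,\big(\|u_\vartheta\|+\|u_{-\vartheta}\|\big).\tag{20}$$

By Lemma III.4, $E$ is at least the reciprocal of a moderate number, uniformly over all models.

*Normalization.* Near $D$, we have $G_1=1$. There, $\partial f$ is lower triangular in the order $(v,\xi,a,\ell,w,z)$, and its diagonal blocks are diagonal matrices. The diagonal entries are bounded in magnitude by an absolute constant and are at most $-3\lambda^2/4$. The other entries are moderate.

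Multiply the $j$-th block of the state by $\eta_1^j$. For a suitable $\eta_1\in(0,1)$ with moderate reciprocal, the off-diagonal part of $\partial f$ has norm at most $\lambda^2/4$ on $D$. This gives item 2).

Finally, multiply $B$ and $C$ by $\eta_2\in(0,1)$. This multiplies $X$, $Y$, the singular value functions and $E_N$ by $\eta_2^2$. A choice with moderate $1/\eta_2$ gives $|B|,|C|\le1$ and $X,Y\preceq I$. Both rescalings preserve $\sigma_{12}\le2^{-k}$ and change the other estimates only by moderate factors. Items 1)–4) follow for a sufficiently large absolute constant $c$. ∎

### B. Proof of Corollary II.4

For item 1), take $N=k=n-12$ and $\lambda=N^{-2}$. Then $M=2eN^4\le n^5$.

For item 2), fix

$$\lambda:=\min\Big\{1,\ \frac{\alpha}{2c(1+\alpha')N}\Big\},$$

put $L_k:=M^c$, and let $k\to\infty$. The ratio is at least $(N+1)^{-\alpha}2^{\alpha k}M^{-c(1+\alpha')}$. The number $M^{c(1+\alpha')}$ is at most a polynomial in $k$ times $e^{\alpha k/2}$. Since $\log2>1/2$, the ratio diverges. ∎

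### C. Proof of Proposition II.5

We work before normalization. Let $\nu_0:=\chi(\ell/16)\psi(\tilde\ell)$, extended to $a=0$ as in (14). This function is smooth and even, depends only on $(\xi,a,\ell)$, and equals $\nu$ near $D$. Replace $w$ by $\tilde w:=2^{-k\nu_0}w$. This is an odd diffeomorphism that leaves $B$ and $C$ unchanged, and

$$\dot{\tilde w}_i=-(k\log2)\,\dot\nu_0\,\tilde w_i+2^{-k\nu_0}\dot w_i.$$

On $D$, the derivative of the right-hand side with respect to $\tilde w_i$ is at most $\lambda/8-3\lambda/4$. Its derivatives with respect to $(v,\xi,a,\ell)$ are moderate, and it does not depend on the other registers. The equation for $z$ keeps its form, because $\tilde w=w$ wherever $\kappa_1\chi(\ell/\ell_0)\ne0$.

On $D$, we also have $q_0=0$. Thus (19) holds there for the terms of $V$, with $|\delta\tilde w|^2$ in place of $4^{-k}\mu q_5$. This may require a larger moderate $A$, which we use from the start. The resulting form has constant coefficients in the new coordinates and agrees with $V$ on $\mathcal V$. The Gramian and normalization arguments in the proof of Theorem II.3 now apply. ∎

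### D. Proof of Corollary II.6

The inequalities (7) follow from (3) and (4), since the additional terms are negative semidefinite. In $V$, the variation $\delta v$ occurs only through a constant multiple of $|\delta v|^2$. Hence $K=B^\top Y$ is constant and acts only on $v$.

The map from $u$ to $Kx$ is a first-order lag with gain $|B^\top YB|\le1$. The inputs $\bar u_\vartheta:=u_\vartheta+Kx$ therefore have norms at most $2\|u_\vartheta\|$. They depend continuously on $\vartheta$, vanish after $t_1$, and produce the same outputs $y_\vartheta$ in (8). Thus (20) holds for any model of (8), with an additional factor $2$ on its right-hand side. ∎

## Appendix C: Proofs for Section IV

### A. Proof of Theorem IV.1

Let $\dot v_0=-v_0+u$, with $v_0(t)=0$ for $t\le0$. Then $\|v_0\|\le\|u\|$ and $\|\dot v_0\|\le\|u\|$. The variable $\bar x:=x-Bv_0$ satisfies

$$\dot{\bar x}=f(\bar x+Bv_0)+Bv_0.\tag{21}$$

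For a compactly supported $g\in L_1([0,\infty);\mathbb R^m)$, let $\Psi(g)$ be the value at time $0$ of the solution of (21) that is driven by $v_0(t)=g(-t)$ and starts from zero in the remote past. We claim that

$$|\Psi(g)-\Psi(\hat g)|\le2L^3\int_0^\infty e^{-t'/L}|g(t')-\hat g(t')|\,dt'.\tag{22}$$

For smooth $g$ and $\hat g$, differentiate along the segment joining them. Each corresponding $\bar x+Bv_0$ is a trajectory of (1), so the linearization of (21) has transition matrix $\Phi$. Its input matrix $(\partial f+I)B$ has norm at most $2L^2$. This gives (22). The general case follows by approximation in $L_1$, since $f$ is globally Lipschitz.

For $h>0$, add the states

$$h\dot v_j=v_{j-1}-v_j,\qquad v_j(0)=0,\qquad1\le j<J.$$

Let $g_t(t'):=v_j(t)$ for $jh\le t'<(j+1)h$ and $0\le j<J$, and let $g_t(t'):=0$ for $t'\ge Jh$. The output

$$y_r(t):=C\big(Bv_0(t)+\Psi(g_t)\big)$$

defines a model of order $mJ$. By (22), its output function is Lipschitz.

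The frequency response from $v_0$ to $v_j$ at frequency $\varpi$ is $(1+\mathrm i\varpi h)^{-j}=\mathbb E\,e^{-\mathrm i\varpi T_j}$. Here $T_j$ is a sum of $j$ independent exponential random variables of mean $h$, so it has mean $jh$ and variance $jh^2$. For $jh\le t'<(j+1)h$,

$$\big|e^{-\mathrm i\varpi t'}-(1+\mathrm i\varpi h)^{-j}\big|\le|\varpi|\,\mathbb E|t'-T_j|\le|\varpi|\,h\sqrt{j+1}.$$

Plancherel's theorem gives $\|v_0(\cdot-t')-v_j\|\le h\sqrt J\,\|u\|$. Now apply (22) to $g_t$ and the true history $t'\mapsto v_0(t-t')$. Minkowski's integral inequality yields

$$\|y-y_r\|\le2L^5\big(h\sqrt J+e^{-Jh/L}\big)\|u\|.$$

With $h=J^{-3/4}$, the bracket is at most $(1+L)J^{-1/4}$. Since $L\ge2$, the result follows. ∎

### B. Proof of Corollary IV.2

For the upper bound, apply Theorem IV.1 with $J=\lceil81L^{28}\rceil$ and use $m\le L$.

For the lower bound, apply Theorem II.3 with $N=k=\lceil L^{\theta_0}\rceil$ and $\lambda=N^{-2}$. For large $L$, we have $M^c=(2eN^4)^c<L$ and $\varepsilon\ge1/L$. The system then lies in the subclass defining $N_{\rm small}(L)$, and $E_N>1/L$. Since $E_N$ is nonincreasing in $N$, we obtain $N_{\rm small}(L)>N$. ∎
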